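# Lite Benchmarks for Models Not Yet Built: Balanced Selection with Exact Chernoff Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A lite benchmark is chosen using today's models and then used on tomorrow's. Procaccia, Schiffer, Wang and Zhang formalized when a subset of metrics represents a full suite, and asked what can be guaranteed for alternatives that arrive later. Random selection protects such alternatives but ignores the data. General methods that balance the selection against the data weaken this protection. We show that both goals can be met at once. For any inclusion probabilities and any vectors of length at most one, a simple sequential lottery makes the rounding error of the vectors 1-subgaussian, while every linear function obeys the standard Chernoff bound with no loss in any constant. This is a sharp common strengthening of Chernoff's bound and the subgaussian form of Banaszczyk's theorem. It yields a single lottery over lite benchmarks that is near-optimal for known alternatives, retains the Hoeffding guarantee of random sampling for arbitrary new ones, and has near-minimax error for new alternatives that are exchangeable with the old.

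## 1 Introduction

The purpose of a lite benchmark is to avoid running a full evaluation suite on the next model. Its metrics, however, must be chosen before that model exists. The only evidence available is how the suite ranked earlier models.

Procaccia et al. (2025) proposed two standards for such a subset, *positional representation* and *positional proportionality*, and bounded the number of metrics that each requires. Both concern the alternatives already ranked. The authors left guarantees for new alternatives as an open question, and noted that new models may differ substantially from old ones.

A curator has two natural options. She can sample metrics at random. Chernoff and Hoeffding bounds then protect any future model, but she gains nothing from knowing that many metrics are redundant. Alternatively, she can tailor the subset to past rankings. This can be far more accurate if the future resembles the past, but it puts the guarantee for other models at risk. In experimental design, this tension is known as the trade-off between balance and robustness (Harshaw et al., 2024).

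We show that the curator can tailor the subset and keep the Chernoff and Hoeffding bounds unchanged.

### 1.1 Our Contributions

Our main result is a general rounding theorem (Theorem 2.2). Given probabilities $x_1,\dots,x_n$ and vectors $v_1,\dots,v_n$ of length at most one, it produces $X\in\{0,1\}^n$ with $\mathbb E X=x$ such that, for all $f\in\mathbb R^n$ and all vectors $\lambda$,

$$
\log \mathbb E\exp\Big(\sum_i f_iX_i+\Big\langle\lambda,\sum_i (X_i-x_i)v_i\Big\rangle\Big)\;\le\;\sum_i x_i(e^{f_i}-1)+\frac{\|\lambda\|^2}{2}. \tag{1}
$$

At $\lambda=0$, this is the inequality from which the usual Chernoff bounds for independent rounding are derived. At $f=0$, it is the subgaussian form of Banaszczyk's vector balancing theorem. Neither coefficient on the right can be lowered. The proof is a short induction on relative entropy.

We then apply the theorem to lite benchmarks. Table 1 lists the guarantees, all of which hold for the same lottery. The curator does not need to decide in advance whether future models will resemble past ones.

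| Alternative | Our lottery | Any selection rule |
|---|---|---|
| Known | error $O(\sqrt m\log^{3/2}m\,/\,k)$ | $\Omega(\sqrt m/k)$ for $k\ge m$ |
| New, arbitrary | $\Pr[\text{error}\ge\epsilon]\le 2e^{-2k\epsilon^2}$ | mean squared error $\Omega(1/k)$ |
| New, arbitrary | under-represented with probability about $e^{-kg/n}$ | asymptotically the same |
| New, exchangeable | mean squared error $O\big(\frac\eta k+\frac{d\log^2m}{k^2}+\frac d{km}\big)$ | $\Omega\big(\frac\eta k+\frac d{k^2}+\frac d{km}\big)$ |

*Table 1: Bounds for selecting $k$ of $n$ metrics, in expectation, using $m$ known alternatives. Here $g$ is the group size, $d$ is the number of latent factors, and $\eta$ is the variance that the factors leave unexplained.*

Finally, we treat overlapping groups and costs, and give a version with exactly $k$ draws when repetition is allowed.

### 1.2 Related Work

Banaszczyk's (1998) theorem is equivalent, up to constants, to the existence of signings whose signed sum is subgaussian (Dadush et al., 2019). The Gram–Schmidt walk samples such signings efficiently (Bansal et al., 2019).

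The closest work to ours is the analysis of that walk by Harshaw et al. (2024). For a parameter $\phi\in(0,1)$, they balance known vectors at variance scale $1/(1-\phi)$ and inflate the worst-case variance of fair coin flips by at most $1/\phi$. They also bound the variance by a ridge regression loss, and our inequality (3) follows from theirs when all $x_i=1/2$. Rao and Zhang (2024) study this trade-off for unequal probabilities. Bansal (2019) combines discrepancy guarantees with Bernstein bounds for arbitrary marginals, losing a factor of at least 20 in the exponent. Lite benchmarks have small marginals, and there the room for loss is tiny: the variance $x_i$ allowed by the Chernoff bound exceeds the true variance of $X_i$ by only $x_i^2$.

Discrepancy methods have also been used for low-rank thinning (Carrell et al., 2025), numerical integration (Bansal and Jiang, 2024), and correcting random samples (Smirnov and Vershynin, 2026). Guo et al. (2026) proved the Komlós conjecture, and Ercan (2026) develops vector balancing in convex order, with applications to sampling. We do not recover the Komlós bound. To our knowledge, (1) is the first result to balance arbitrary vectors, at arbitrary marginals, with no loss in the Chernoff bound.

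Lossless concentration was known for special constraints, such as those of a matroid (Chekuri et al., 2010). In sortition, Benadè et al. (2019) show that stratifying by disjoint groups can barely increase the variance of any other group. Recent methods for choosing benchmark subsets include Smola (2026) and Gusev and Zaytsev (2026), whose guarantees concern estimated correlations or embeddings of the tasks.

Our algorithm belongs to the list-sequential family of Bondesson and Thorburn (2008). Its least-squares correction is modeled on the Gram–Schmidt walk. The new ingredients are weights that depend on the current probabilities and the entropy analysis. Bounding relative entropy from below by a function of the marginals is the viewpoint of entropic independence (Anari et al., 2022).

### 1.3 Model

We use the notation of Procaccia et al. (2025). The metrics are $N=[n]$, and the known alternatives form a set $A$ of size $m\ge2$. Metric $i$ places alternative $a$ at position $\sigma_i(a)$. For $K\subseteq N$, let $C(K,r,a)$ count the metrics $i\in K$ with $\sigma_i(a)\le r$. For $f:N\to[0,1]$, write

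$$
\operatorname{err}(K,f)=\Big|\frac1{|K|}\sum_{i\in K}f_i-\frac1n\sum_{i\in N}f_i\Big|,
$$

with $\operatorname{err}(\emptyset,f)=1$. Let $f_{a,r}(i)=\mathbf 1[\sigma_i(a)\le r]$.

A subset $K$ satisfies *positional representation* for group size $g$ if $C(K,r,a)\ge\lfloor C(N,r,a)/g\rfloor$ for all $a$ and $r$. It satisfies *$\epsilon$-positional proportionality* if $\operatorname{err}(K,f_{a,r})\le\epsilon$ for all $a$ and $r$.

A *lottery* is a distribution over subsets of $N$. We identify a subset $K$ with its indicator vector $X$. An *extension* is a profile on a larger set of alternatives that induces $\sigma$ on $A$. An extension may depend on the lottery but not on its outcome. This restriction is necessary, since an alternative ranked first by exactly the metrics in $K$ has error $1-|K|/n$.

Logarithms are natural unless marked otherwise, and $D(\cdot\|\cdot)$ denotes relative entropy. We also write

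$$
\operatorname{po}(y,x)=y\log\frac yx-y+x,\qquad \operatorname{kl}(y,x)=\operatorname{po}(y,x)+\operatorname{po}(1-y,1-x)
$$

for the relative entropies between Poisson and between Bernoulli distributions.

## 2 Safe Lotteries

We first isolate the property of random sampling that protects unknown alternatives.

**Definition 2.1.** A lottery with marginals $x$ is *safe* if for every $f\in\mathbb R^n$,
$$
\mathbb E\exp\Big(\sum_{i\in K}f_i\Big)\le\exp\Big(\sum_i x_i(e^{f_i}-1)\Big).
$$

Independent selection is safe. Under any safe lottery, the number of metrics chosen from any fixed set obeys both multiplicative Chernoff bounds.

For example, take $n=1000$ and $x_i=1/10$, and suppose that a future model comes first on 50 metrics. A safe lottery misses all 50 with probability at most $e^{-5}<0.7\%$. Choosing one of ten fixed blocks of 100 metrics gives the same marginals, but can miss them with probability $90\%$.

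### 2.1 Algorithm

Attach to each metric $i$ a vector $v_i$ that describes what is known about it. The algorithm decides on the metrics one at a time. After selecting a metric, it shifts probability away from the undecided metrics that can stand in for it. After rejecting a metric, it shifts probability toward them. Probabilities near 0 or 1 are moved less.

> **Algorithm 1: Sequential balancing**
>
> **Input:** $x\in(0,1)^n$ and Euclidean vectors $v_1,\dots,v_n$ with $\|v_i\|\le1$.
>
> For $t=1,\dots,n$:
> 1. Set $X_t=1$ with probability $x_t$, and $X_t=0$ otherwise.
> 2. Let $R=\{t+1,\dots,n\}$. Define $H\in\mathbb R^{R\times R}$ by $H_{jj}=\frac1{x_j(1-x_j)}$ and $H_{jl}=\langle v_j,v_l\rangle$ for $j\ne l$.
> 3. Solve $Hu=(\langle v_j,v_t\rangle)_{j\in R}$.
> 4. Replace $x_j$ by $x_j-(X_t-x_t)u_j$ for every $j\in R$.
>
> **Return** $X$.

The algorithm solves fewer than $n$ linear systems, so it uses polynomially many arithmetic operations. We assume exact real arithmetic. Metrics with probability 0 or 1 can be set aside beforehand.

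**Theorem 2.2** (Proof in Appendix A). *Algorithm 1 is well defined, and its output law $\pi$ has the input marginals $x$. For every distribution $\nu$ on $\{0,1\}^n$, with marginals $y$,*
$$
D(\nu\|\pi)\;\ge\;\sum_i\operatorname{kl}(y_i,x_i)+\sum_{i<j}\langle v_i,v_j\rangle(y_i-x_i)(y_j-x_j)
\;\ge\;\sum_i\operatorname{po}(y_i,x_i)+\frac12\Big\|\sum_i(y_i-x_i)v_i\Big\|^2. \tag{2}
$$
*Consequently (1) holds, $\pi$ is safe, and for every $f\in\mathbb R^n$,*
$$
\operatorname{Var}\Big(\sum_if_iX_i\Big)\le\min_\lambda\Big\{\sum_ix_i\big(f_i-\langle\lambda,v_i\rangle\big)^2+\|\lambda\|^2\Big\}. \tag{3}
$$

*Proof sketch.* The middle expression in (2) is jointly convex in $(y,x)$, and its gradient in $x$ is $-H(y-x)$. Condition on $X_1$ and apply induction to the remaining metrics. By convexity, we may average over the two outcomes and then linearize the update in Step 4. Step 3 makes the linear term equal to the sum of the terms in (2) that pair metric 1 with another metric. ∎

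Inequality (3) says that the plain sum over $K$ behaves as if we had regressed $f$ on the known vectors and sampled only the residual. The lottery never sees $f$.

The constants are optimal. Suppose that the two terms on the right of (1) were multiplied by $\alpha$ and $\beta$. The first-order terms at $f=0$ force $\alpha=1$. For $n=1$ and $v_1=1$, the resulting version of (3) reads $x(1-x)\le\beta x/(\beta+x)$. Hence $\beta\ge1-x$ for every $x\in(0,1)$.

### 2.2 The Positional Lottery

We now choose the vectors for a preference profile. Let $L=\lceil\log_2(m+1)\rceil$, and consider the dyadic intervals of positions of lengths $1,2,\dots,2^{L-1}$. Each position lies in exactly $L$ of them. Each prefix $[1,r]$ with $r\le m$ is a disjoint union of at most $L$ of them.

Give $v_i$ one coordinate equal to $1/\sqrt2$. For each $a\in A$ and each dyadic interval $I$, give it a further coordinate equal to $\mathbf 1[\sigma_i(a)\in I]/\sqrt{2mL}$. Then $\|v_i\|=1$. For $k<n$, the *positional lottery of size $k$* is Algorithm 1 with these vectors and $x_i=k/n$.

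For any $r\le m$, $c_0\in\mathbb R$ and $c\in\mathbb R^A$, decomposing $[1,r]$ gives a vector $\lambda$ with
$$
\langle\lambda,v_i\rangle=c_0+\sum_{a\in A}c_af_{a,r}(i)\quad\text{for all }i,\qquad \|\lambda\|^2\le2c_0^2+2mL^2\|c\|^2. \tag{4}
$$
Taking $c_0=1$ and $c=0$ in (1) and (3) shows that the size is almost deterministic:
$$
\mathbb E|K|=k,\qquad\operatorname{Var}|K|\le2,\qquad\Pr\big[\,\big||K|-k\big|\ge t\,\big]\le2e^{-t^2/4}.
$$

## 3 Positional Representation

Call an alternative $b$ *under-represented* if $C(K,r,b)<\lfloor C(N,r,b)/g\rfloor$ for some cutoff $r$. Safety alone gives an asymptotically optimal bound on the probability of this event.

**Theorem 3.1** (Proof in Appendix B). *Let $g<n$, $c>1$ and $k=cn/g<n$. Under the positional lottery of size $k$, each alternative in any extension is under-represented with probability at most*
$$
e^{-c}+\frac{c\,e^{2-2c}}{1-c\,e^{1-c}}.
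$$
*Conversely, for every lottery of expected size at most $k$, some new alternative is under-represented with probability at least $\big(1-\frac k{n-g}\big)_+^{\,g}$.*

The upper bound is $(1+o(1))e^{-c}$ as $c$ grows. For fixed $c$, the lower bound tends to $e^{-c}$ as $g$ and $n/g$ grow. In this regime, a small failure probability $\delta$ requires about $\frac ng\log\frac1\delta$ metrics, and the positional lottery attains this with leading constant one. Any factor lost in the Chernoff exponent would multiply the size needed for the guarantee.

## 4 Positional Proportionality

### 4.1 Known and Arbitrary New Alternatives

Procaccia et al. obtain their upper bound by applying Hoeffding's inequality to a uniformly random subset. The positional lottery satisfies the same inequality for every function, along with a second inequality for the known profile.

**Theorem 4.1** (Proof in Appendix C). *Let $14\le k<n$ and $0<\epsilon\le1$. The positional lottery of size $k$ satisfies the following.*

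1. *For every $f:N\to[0,1]$, $\;\Pr[\operatorname{err}(K,f)\ge\epsilon]\le2e^{-2k\epsilon^2}$.*
2. *For every alternative $a$ and cutoff $r$ of the known profile, $\;\Pr[\operatorname{err}(K,f_{a,r})\ge\epsilon]\le2\exp\big(-\frac{k^2\epsilon^2}{4mL^2+16}\big)$.*

*Moreover, for all integers $k\ge m\ge4$, there is a profile on which every subset of at most $k$ metrics has error at least $\sqrt m/(8k)$ for some alternative and cutoff.*

By the first part and a union bound, $k\ge\epsilon^{-2}\log(2M)$ gives $\epsilon$-positional proportionality with probability at least $1/2$ on any extension with $M$ alternatives. This matches Theorem 3.2 of Procaccia et al., constant included. The first part also applies directly to a new alternative's score under any scoring rule with scores in $[0,1]$.

By the second part, $k=O(\epsilon^{-1}\sqrt m\log^{3/2}m)$ suffices on the known profile with high probability. For the known profile alone, a slightly better bound follows from work on the discrepancy of permutations (Spencer et al., 2001). Here it holds together with the first part.

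### 4.2 Exchangeable New Alternatives

We next ask how much is gained when the new alternative comes from the same source as the old ones. Fix any profile on a pool of $m+1$ alternatives, and hold out a uniformly random alternative $b$. The curator sees the profile induced on the other $m$, and we measure her error for $b$ in the full profile. This covers alternatives drawn independently from an unknown distribution.

**Definition 4.2.** Fix a cutoff $r$ in the full profile. Let $h_a$ be $f_{a,r}$ minus its mean over $N$, and use the norm $\|h\|_N^2=\frac1n\sum_ih_i^2$. The profile has *$d$ factors and noise $\eta$* at $r$ if some subspace $U\subseteq\mathbb R^N$ of dimension at most $d$ satisfies
$$
\frac1{m+1}\sum_a\operatorname{dist}_N(h_a,U)^2\le\eta.
$$

Every profile qualifies with $\eta=1/4$. The noise is small when a few patterns explain most of the disagreement among metrics. For instance, if the metrics fall into $d$ categories and agree within each, then $\eta=0$.

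**Theorem 4.3** (Proof in Appendix D). *If the profile has $d$ factors and noise $\eta$ at cutoff $r$, then the positional lottery of size $k$, computed without $b$, satisfies*
$$
\mathbb E\operatorname{err}(K,f_{b,r})^2\le\frac{16}k\Big(\eta+\frac{2dL^2}k+\frac dm\Big)+\frac8{k^2}.
$$

The lottery is not told $r$, $d$ or $\eta$, so the bound holds for every valid choice of them. It does not depend on $n$. When $\eta=0$ and $m\ge k$, the error for a new model is $O(\sqrt d\log m/k)$, compared with order $1/\sqrt k$ for random sampling.

The three main terms come from unexplained variation, indivisibility of metrics, and the limited number of past models. Each is necessary.

**Theorem 4.4** (Proof in Appendix E). *Let $2\le d\le\min(k,m)$ be integers, let $0\le\eta\le1/4$, and let $n$ be a multiple of $4k$. Consider any rule that maps the known profile to a lottery of expected size at most $k$. There is a profile with $d$ factors and noise $\eta$ at some cutoff $r$ on which*
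$$
\mathbb E\operatorname{err}(K,f_{b,r})^2=\Omega\Big(\frac1k\Big(\eta+\frac dk+\frac dm\Big)\Big).
$$

Together, the two theorems determine the minimax error for a new alternative, up to a factor $\log^2m$ in one term.

## 5 Generalizations

Theorem 2.2 allows arbitrary vectors and marginals, so it also applies to information other than ranks. Suppose that each metric has a cost $c_i\in[0,1]$ and belongs to at most $\Delta$ designated groups, such as languages or subject areas. Let $v_i$ have the coordinate $c_i/\sqrt2$ and, for each group $G$, the coordinate $\mathbf 1[i\in G]/\sqrt{2\Delta}$. For any marginals $x$, inequality (1) gives the following.

- The total cost differs from its mean by $t$ or more with probability at most $2e^{-t^2/4}$.
- Each designated group's count differs from its mean by $t$ or more with probability at most $2e^{-t^2/(4\Delta)}$, however large the group is.
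- Every set $S$, designated or not, is hit with probability at least $1-\exp(-\sum_{i\in S}x_i)$.

In particular, randomized rounding for maximum coverage keeps its exact factor $1-1/e$ while balancing any number of such groups.

A curator may also want a fixed number of draws. If a metric can be drawn more than once, and is counted with multiplicity, we can match the moment generating function of independent draws itself.

**Theorem 5.1** (Proof in Appendix F). *Let $\mu$ be a distribution on $N$, let $\|v_i\|\le1/2$ for all $i$, and let $k\ge2$. With polynomially many arithmetic operations, one can sample $i_1,\dots,i_k$, each with law $\mu$, such that for all $f$ and $\lambda$,*
$$
\log\mathbb E\exp\Big(\sum_{t=1}^kf_{i_t}+\Big\langle\lambda,\sum_{t=1}^k(v_{i_t}-\mathbb E_\mu v)\Big\rangle\Big)\le k\log\mathbb E_\mu e^f+\frac k{2(k-1)}\|\lambda\|^2.
$$

Thus the sample mean of every function has variance at most that of independent sampling. At the same time, the sample mean of the vectors has error $O(1/k)$ in each fixed direction.

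## 6 Discussion

It may seem that balance has been obtained for nothing. The gap between the Bernoulli and Poisson divergences in (2) shows what is spent: the finite-population correction $1-k/n$. Standard Chernoff and Hoeffding bounds already discard this correction, and it is close to one for a benchmark that is small relative to its suite. We do not claim to match the exact variance of sampling without replacement.

Our guarantees have limitations. They do not cover models trained against the published subset, they take the full suite as the standard to be matched, and we have not tested the lottery empirically.

Three questions remain. Can one have exactly $k$ *distinct* metrics with the same guarantees? Can safety be combined with the Komlós bound holding for every outcome? Is the logarithmic factor in Theorem 4.3 necessary when one lottery must serve all cutoffs?

## References

N. Anari, V. Jain, F. Koehler, H. T. Pham, and T.-D. Vuong. Entropic independence: optimal mixing of down-up random walks. *STOC*, 2022.

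W. Banaszczyk. Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. *Random Structures & Algorithms*, 12(4), 1998.

N. Bansal. On a generalization of iterated and randomized rounding. *STOC*, 2019.

N. Bansal, D. Dadush, S. Garg, and S. Lovett. The Gram–Schmidt walk: a cure for the Banaszczyk blues. *Theory of Computing*, 15, 2019.

N. Bansal and H. Jiang. Quasi-Monte Carlo beyond Hardy–Krause. arXiv:2408.06475, 2024.

G. Benadè, P. Gölz, and A. D. Procaccia. No stratification without representation. *EC*, 2019.

L. Bondesson and D. Thorburn. A list sequential sampling method suitable for real-time sampling. *Scandinavian Journal of Statistics*, 35(3), 2008.

A. M. Carrell, A. Gong, A. Shetty, R. Dwivedi, and L. Mackey. Low-rank thinning. *ICML*, 2025.

C. Chekuri, J. Vondrák, and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. *FOCS*, 2010.

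D. Dadush, S. Garg, S. Lovett, and A. Nikolov. Towards a constructive version of Banaszczyk's vector balancing theorem. *Theory of Computing*, 15, 2019.

E. Ercan. Vector balancing in convex order. arXiv:2609.38228, 2026.

A. A. Fedotov, P. Harremoës, and F. Topsøe. Refinements of Pinsker's inequality. *IEEE Transactions on Information Theory*, 49(6), 2003.

S. Guo, E. X. Fang, and J. Lu. Vector balancing via directional total variation. arXiv:2609.11189, 2026.

R. Gusev and A. Zaytsev. Benchmarking on tasks that matter: dataset selection for preserving model rankings. arXiv:2606.27997, 2026.

C. Harshaw, F. Sävje, D. A. Spielman, and P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *Journal of the American Statistical Association*, 119, 2024.

J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. *Comptes Rendus Mathématique*, 360, 2022.

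A. D. Procaccia, B. Schiffer, S. Wang, and S. Zhang. Metritocracy: representative metrics for lite benchmarks. arXiv:2506.09813, 2025.

A. B. Rao and P. Zhang. On distributional discrepancy for experimental design with general assignment probabilities. arXiv:2411.02956, 2024.

G. Smirnov and R. Vershynin. Random sets are close to low-discrepancy sets. arXiv:2607.12263, 2026.

A. Smola. Submodular benchmark selection. arXiv:2605.02209, 2026.

J. H. Spencer, A. Srinivasan, and P. Tetali. The discrepancy of permutation families. Manuscript, 2001.

## A Proof of Theorem 2.2

We first check that the algorithm is well defined.

**Lemma A.1.** *In every iteration, $H$ is positive definite and $|u_j|<\min(x_j,1-x_j)$ for all $j\in R$.*

*Proof.* Assume inductively that $x_j\in(0,1)$ for $j\in R$. Let $V$ have columns $(v_j)_{j\in R}$. Then $H=\Gamma+V^\top V$, where $\Gamma$ is diagonal and
$$
\Gamma_{jj}=\frac1{x_j}+\frac1{1-x_j}-\|v_j\|^2>\frac1{\min(x_j,1-x_j)}.
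$$
So $H$ is positive definite. The equation $Hu=V^\top v_t$ says that $u$ minimizes $\|v_t-Vu\|^2+u^\top\Gamma u$. Comparing with the zero vector gives $\|v_t-Vu\|\le1$. The same equation also reads $\Gamma_{jj}u_j=\langle v_j,v_t-Vu\rangle$, so $|u_j|\le1/\Gamma_{jj}$. Since $|X_t-x_t|<1$, the updated probabilities remain in $(0,1)$. ∎

Each update has conditional mean zero, and the conditional mean of $X_t$ is the current value of $x_t$. The output therefore has the input marginals.

**Lemma A.2.** *The function $\operatorname{kl}(y,x)-\frac12(y-x)^2$ is jointly convex on $[0,1]\times(0,1)$ and is at least $\operatorname{po}(y,x)$.*

*Proof.* At an interior point, the second derivative of $\operatorname{kl}$ in direction $(\dot y,\dot x)$ is
$$
\frac{\alpha^2}y+\frac{\beta^2}{1-y},\qquad\text{where }\alpha=\dot y-\frac yx\dot x\text{ and }\beta=\dot y-\frac{1-y}{1-x}\dot x.
$$
We have $\dot y-\dot x=x\alpha+(1-x)\beta$. Hence $(\dot y-\dot x)^2\le\max(\alpha^2,\beta^2)$, which is at most the displayed second derivative. This proves convexity in the interior, and it extends to $y\in\{0,1\}$ by continuity.

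The function $s\mapsto\operatorname{po}(s,t)$ and its derivative vanish at $s=t$, and its second derivative is $1/s\ge1$ on $(0,1]$. Therefore $\operatorname{po}(1-y,1-x)\ge\frac12(y-x)^2$, which is the second claim. ∎

For $S\subseteq N$, write $\delta=y-x$ and define
$$
\begin{aligned}
E_S(y,x)&=\sum_{i\in S}\operatorname{kl}(y_i,x_i)+\sum_{i<j\text{ in }S}\langle v_i,v_j\rangle\delta_i\delta_j\\
&=\sum_{i\in S}\Big(\operatorname{kl}(y_i,x_i)-\tfrac12\|v_i\|^2\delta_i^2\Big)+\frac12\Big\|\sum_{i\in S}\delta_iv_i\Big\|^2.
\end{aligned}
$$
Since $\|v_i\|\le1$, Lemma A.2 and the second line show that $E_S$ is jointly convex. They also give the second inequality in (2).

**The first inequality in (2).** We prove $D(\nu\|\pi)\ge E_N(y,x)$ for all inputs by induction on $n$. For $n=1$, it is an equality.

For $n>1$, let $R=\{2,\dots,n\}$, and let $H$ and $u$ be those of the first iteration. Given $X_1=s$, the remaining coordinates have the law $\pi^s$ of Algorithm 1 on input
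$$
x^s=x_R-(s-x_1)u.
$$
Let $\nu^s$ be the corresponding conditional law under $\nu$, and let $y^s$ be its marginals. If $s$ is Bernoulli with mean $y_1$, then $\mathbb E_sy^s=y_R$ and $\mathbb E_sx^s=x_R-\delta_1u$. Thus
$$
\begin{aligned}
D(\nu\|\pi)&=\operatorname{kl}(y_1,x_1)+\mathbb E_sD(\nu^s\|\pi^s)&&\text{[chain rule]}\\
&\ge\operatorname{kl}(y_1,x_1)+\mathbb E_sE_R(y^s,x^s)&&\text{[induction]}\\
&\ge\operatorname{kl}(y_1,x_1)+E_R(y_R,\,x_R-\delta_1u).&&\text{[joint convexity]}
\end{aligned}
$$
Because $\partial_x\operatorname{kl}(y,x)=-\frac{y-x}{x(1-x)}$, the gradient of $E_R(y_R,\cdot)$ at $x_R$ is $-H\delta_R$. By convexity, the symmetry of $H$, and Step 3,
$$
\begin{aligned}
E_R(y_R,\,x_R-\delta_1u)&\ge E_R(y_R,x_R)+\delta_1\langle\delta_R,Hu\rangle\\
&=E_R(y_R,x_R)+\sum_{j\in R}\langle v_1,v_j\rangle\delta_1\delta_j.
\end{aligned}
$$
Adding $\operatorname{kl}(y_1,x_1)$ to the last expression gives $E_N(y,x)$. This completes the induction.

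**Inequality (1).** Let $F(X)$ be the exponent in (1), and let $\nu$ be proportional to $e^F\pi$. Then $\log\mathbb E_\pi e^F=\mathbb E_\nu F-D(\nu\|\pi)$. With $z=\sum_i\delta_iv_i$, inequality (2) bounds this by
$$
\sum_i\big(f_iy_i-\operatorname{po}(y_i,x_i)\big)+\langle\lambda,z\rangle-\tfrac12\|z\|^2.
$$
Over all $y_i\ge0$ and all $z$, this expression is maximized at $y_i=x_ie^{f_i}$ and $z=\lambda$. The maximum is the right side of (1).

**Inequality (3).** Let $w_i=f_i-\langle\lambda,v_i\rangle$. Applying (1) to $(tw,t\lambda)$ and subtracting $t\sum_ix_iw_i$ gives
$$
\log\mathbb E\,e^{t\sum_if_i(X_i-x_i)}\le\sum_ix_i\big(e^{tw_i}-1-tw_i\big)+\tfrac12t^2\|\lambda\|^2.
$$
Divide by $t^2/2$ and let $t\to0$. ∎

## B Proof of Theorem 3.1

Sort the metrics by the position they give to $b$, best first, and let $S_\ell$ consist of the first $\ell g$. If $|K\cap S_\ell|\ge\ell$ for every $\ell\le n/g$, then $b$ is not under-represented. Safety and Markov's inequality give, for $0<z\le1$,
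$$
\Pr\big[|K\cap S_\ell|\le\ell-1\big]\le z^{-(\ell-1)}e^{c\ell(z-1)}.
$$
For $\ell=1$, let $z\to0$ to obtain $e^{-c}$. For $\ell\ge2$, take $z=1/c$ to obtain $(ce^{1-c})^\ell/c$. Summing the geometric series proves the upper bound.

For the lower bound, let a uniformly random set of $g$ metrics rank $b$ first, and let the others rank it last. A fixed $K$ misses this set with probability at least $\big(1-\frac{|K|}{n-g}\big)_+^g$, and in that case $b$ is under-represented. This bound is convex and nonincreasing in $|K|$. Jensen's inequality gives the claim on average over the set, and hence for some fixed set. ∎

## C Proof of Theorem 4.1

Let $q$ be the mean of $f$ over $N$. If $\operatorname{err}(K,f)\ge\epsilon$, then one of the events
$$
\mathcal E_\pm=\Big\{\sum_{i\in K}\big(\pm(f_i-q)-\epsilon\big)\ge0\Big\}
$$
occurs. Both events contain $K=\emptyset$, so both have positive probability.

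**Part 1.** We use the following refinement of Pinsker's inequality (see Fedotov et al., 2003). If two distributions have total variation distance at least $\epsilon$, then their relative entropy is at least
$$
\kappa:=2\epsilon^2+\tfrac49\epsilon^4.
$$

Let $\nu$ be the lottery conditioned on $\mathcal E_+$, so that $D(\nu\|\pi)=-\log\Pr[\mathcal E_+]$. Let $y$ be its marginals, and let $s=\sum_iy_i$. Then $\sum_iy_if_i\ge(q+\epsilon)s$.

If $s>0$, the distribution $y/s$ is therefore at total variation distance at least $\epsilon$ from the uniform distribution $\mu$ on $N$. Hence
$$
\sum_i\operatorname{po}(y_i,k/n)=s\,D(y/s\,\|\,\mu)+\operatorname{po}(s,k)\ge s\kappa.
$$
The bound by $s\kappa$ also holds when $s=0$.

The first coordinate of $\sum_i(y_i-k/n)v_i$ is $(s-k)/\sqrt2$. So (2) gives
$$
-\log\Pr[\mathcal E_+]\ge s\kappa+\tfrac14(s-k)^2\ge k\kappa-\kappa^2\ge2k\epsilon^2.
$$
The last step uses $\kappa^2\le(22/9)^2\epsilon^4\le\frac49k\epsilon^4$, which holds for $\epsilon\le1$ and $k\ge14$. Replacing $f$ by $1-f$ handles $\mathcal E_-$.

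**Part 2.** Let $f=f_{a,r}$. By (4), we can write $\pm(f_i-q)-\epsilon=\langle\lambda,v_i\rangle$ with $\|\lambda\|^2\le8+2mL^2$. The event $\mathcal E_\pm$ then says that $\langle\lambda,\sum_i(X_i-k/n)v_i\rangle\ge k\epsilon$. By (1) and Markov's inequality, its probability is at most $\exp(-k^2\epsilon^2/(2\|\lambda\|^2))$.

**The lower bound.** We use the standard Hadamard construction. Let $t\ge4$ be the largest power of two that is at most $m$. Let $w_1,\dots,w_{t-1}\in\{\pm1\}^t$ be the nonconstant rows of the Sylvester Hadamard matrix. A metric of type $j$ puts the $t/2$ alternatives $a\le t$ with $w_j(a)=1$ in its top positions. Take $n=2k$ metrics, with one of each type $j\le t-2$ and the rest of type $t-1$.

For nonempty $K$ with $|K|\le k$, let $z_j$ be the share of type $j$ in $K$ minus its share in $N$. A share in $K$ is either zero or at least $1/k$. Hence $|z_j|\ge1/(2k)$ for $j\le t-2$.

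Since $\sum_jz_j=0$, the error of alternative $a\le t$ at cutoff $t/2$ is $\frac12|\sum_jz_jw_j(a)|$. By orthogonality, its mean square over these alternatives is
$$
\frac14\sum_jz_j^2\ge\frac{t-2}{16k^2}\ge\frac m{64k^2}.
$$
So some alternative has error at least $\sqrt m/(8k)$. ∎

## D Proof of Theorem 4.3

Write $f_a$ for the top-$r$ indicator of $a$ in the full profile and $q_a$ for its mean, so that $h_a=f_a-q_a$. Fix $b$ for now.

If $|K|\ge k/2$, the error is at most $\frac2k|\sum_iX_ih_b(i)|$, and this sum has mean zero. Chebyshev's inequality gives $\Pr[|K|<k/2]\le8/k^2$. Therefore
$$
\mathbb E_K\operatorname{err}(K,f_b)^2\le\frac4{k^2}\operatorname{Var}\Big(\sum_iX_ih_b(i)\Big)+\frac8{k^2}. \tag{5}
$$
If $r=m+1$, then $h_b=0$ and we are done. Assume from now on that $r\le m$.

**Removing $b$ shifts the other ranks.** For $a\ne b$, let $f'_a$ be the top-$r$ indicator in the known profile, and let $e_a=f'_a-f_a$. This difference takes values in $\{0,1\}$. It equals 1 only at metrics that put $a$ in position $r+1$ of the full profile. Each metric has just one alternative in that position, so the functions $e_a$ have disjoint supports. Thus, for every $c\in\mathbb R^A$,
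$$
\Big\|\sum_{a\ne b}c_ae_a\Big\|_N^2\le\|c\|^2.
$$

Apply (4) with $c_0=-\sum_ac_aq_a$, noting that $c_0^2\le m\|c\|^2$. We obtain $\lambda$ with $\|\lambda\|^2\le4mL^2\|c\|^2$ and
$$
\langle\lambda,v_i\rangle=\sum_{a\ne b}c_a\big(h_a(i)+e_a(i)\big).
$$
Set $\gamma=1+2mL^2/k$. By (3) and the inequality $\|h+h'\|_N^2\le2\|h\|_N^2+2\|h'\|_N^2$,
$$
\operatorname{Var}\Big(\sum_iX_ih_b(i)\Big)\le2k\rho_b,\qquad
\rho_b:=\min_c\Big\{\Big\|h_b-\sum_{a\ne b}c_ah_a\Big\|_N^2+\gamma\|c\|^2\Big\}. \tag{6}
$$

**Averaging over $b$.** This step is a standard leave-one-out argument for ridge regression (see Mourtada and Rosasco, 2022). Let $S$ be the operator $h\mapsto\sum_a\langle h_a,h\rangle_N\,h_a$, and let $S_b$ omit the term $a=b$. Solving the least-squares problem gives
$$
\rho_b=\gamma\big\langle h_b,(\gamma I+S_b)^{-1}h_b\big\rangle_N.
$$
Since $\|h_b\|_N^2\le1\le\gamma$, we have $\gamma I+S\preceq2(\gamma I+S_b)$. Let $\theta_1\ge\theta_2\ge\cdots$ be the eigenvalues of $S$. Then
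$$
\sum_b\rho_b\le2\gamma\operatorname{tr}\big(S(\gamma I+S)^{-1}\big)=2\sum_j\frac{\gamma\theta_j}{\gamma+\theta_j}\le2d\gamma+2\sum_{j>d}\theta_j.
$$
The sum $\sum_{j>d}\theta_j$ is the minimum of $\sum_a\operatorname{dist}_N(h_a,U)^2$ over subspaces of dimension at most $d$. It is therefore at most $(m+1)\eta$, and
$$
\mathbb E_b\rho_b\le2\Big(\eta+\frac dm+\frac{2dL^2}k\Big).
$$
Combining this with (5) and (6) proves the theorem. ∎

## E Proof of Theorem 4.4

Let $M=m+1$. We use one random construction with two choices of parameters.

Partition the metrics into types. Call $s\le M/2$ of the alternatives *special* and the others *fillers*. For each special alternative $a$ and type $j$, draw an independent fair bit $\xi_{aj}$. A metric of type $j$ ranks the special alternatives with $\xi_{aj}=1$ first, then the fillers, and then the remaining special alternatives. Each of these three blocks is in index order. Set $r=s$. A special alternative $a$ is then in the top $r$ for type $j$ exactly when $\xi_{aj}=1$.

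Suppose that $b$ is special, which has probability $s/M$. The known profile is independent of the bits of $b$, and so is $K$. For nonempty $K$, let $z_j$ be the share of type $j$ in $K$ minus its share in $N$. Since $\sum_jz_j=0$, the conditional mean squared error is
$$
\mathbb E\Big(\sum_jz_j\xi_{bj}\Big)^2=\frac14\sum_jz_j^2.
$$
By Markov's inequality, $|K|\le2k$ with probability at least $1/2$, whatever the known profile. Suppose that $\sum_jz_j^2\ge\zeta$ for all nonempty $K$ with $|K|\le2k$, where $\zeta\le1$. Since the empty set has error 1,
$$
\mathbb E\operatorname{err}(K,f_{b,r})^2\ge\frac{s\,\zeta}{8M}. \tag{7}
$$

**The terms $\eta/k$ and $d/(km)$.** Give each metric its own type, and let $s=\max(\lfloor d/2\rfloor,\lfloor2\eta M\rfloor)$. Only the special alternatives and the first $s$ fillers can appear in the top $s$. So at most $2s$ of the vectors $h_a$ are nonzero.

If $s=\lfloor d/2\rfloor$, these vectors span at most $d$ dimensions. Otherwise, $U=\{0\}$ gives noise at most $2s/(4M)\le\eta$. Every realization therefore has $d$ factors and noise $\eta$.

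Here $\sum_jz_j^2=1/|K|-1/n\ge1/(4k)$. Also $s\ge\max(d/3,\eta M)$. Hence (7) gives the bound $\Omega\big((\eta+d/m)/k\big)$.

**The term $d/k^2$.** Use $d$ types, of which the first $d-1$ contain $n/(4k)$ metrics each, and let $s=\lfloor M/2\rfloor$. Every $h_a$ is constant on types, so every realization has $d$ factors and noise zero.

A type's share in $K$ is either zero or at least $1/(2k)$. Thus $|z_j|\ge1/(4k)$ for $j<d$, and we can take $\zeta=(d-1)/(16k^2)$. Hence (7) gives the bound $\Omega(d/k^2)$.

In each case, some realization of the bits attains at least the average. The larger of the two bounds is at least half their sum, which proves the theorem. ∎

## F Proof of Theorem 5.1

Restrict $N$ to the support of $\mu$. Let $V$ have columns $v_j$, and set
$$
\bar v_j=v_j-V\mu,\qquad\Sigma=\sum_j\mu_j\bar v_j\bar v_j^\top.
$$
We define the sampler recursively for all $k\ge1$. Draw $i\sim\mu$. If $k\ge2$, let $Q=(I+(k-2)\Sigma)^{-1}$, and make the other $k-1$ draws by running the sampler on
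$$
\mu^i_j=\mu_j\big(1-\langle\bar v_j,Q\bar v_i\rangle\big).
$$
We have $\|\bar v_j\|\le1-\mu_j<1$, $\|Q\|\le1$ and $\sum_j\mu_j\bar v_j=0$. So $\mu^i$ is a distribution with full support, and $\mathbb E_i\mu^i=\mu$. By induction, every draw has law $\mu$.

Let $\pi$ be the law of the sequence. We claim that for every distribution $\nu$ on $N^k$ whose $k$ marginals have average $y$,
$$
D(\nu\|\pi)\ge E_k(y,\mu):=k\,D(y\|\mu)+\binom k2\|V(y-\mu)\|^2. \tag{8}
$$
The function $E_k$ is jointly convex, and (8) is an equality for $k=1$.

For $k\ge2$, let $y^1$ be the first marginal of $\nu$, and let $y'$ be the average of the others. Put $z^1=V(y^1-\mu)$ and $z'=V(y'-\mu)$. The average of $\mu^i$ over $i\sim y^1$ is $\mu+w$, where
$$
w_j=-\mu_j\langle\bar v_j,Qz^1\rangle,\qquad Vw=-\Sigma Qz^1.
$$
The chain rule, induction and joint convexity give
$$
D(\nu\|\pi)\ge D(y^1\|\mu)+E_{k-1}(y',\mu+w).
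$$
The derivative of $E_{k-1}(y',\cdot)$ at $\mu$ in direction $w$ is
$$
(k-1)\langle z',Qz^1\rangle+(k-1)(k-2)\langle z',\Sigma Qz^1\rangle=(k-1)\langle z',z^1\rangle.
$$
Define $\psi(y)=D(y\|\mu)-\frac12\|V(y-\mu)\|^2$. Linearizing at $\mu$ and completing the square yields
$$
\begin{aligned}
D(\nu\|\pi)&\ge D(y^1\|\mu)+E_{k-1}(y',\mu)+(k-1)\langle z',z^1\rangle\\
&=\psi(y^1)+(k-1)\psi(y')+\tfrac12\|z^1+(k-1)z'\|^2.
\end{aligned}
$$
The function $\psi$ is convex on the simplex, because $\sum_j\dot y_j^2/y_j\ge\|\dot y\|_1^2\ge\|V\dot y\|^2$. Since $ky=y^1+(k-1)y'$, the last expression is at least
$$
k\psi(y)+\tfrac12k^2\|V(y-\mu)\|^2=E_k(y,\mu).
$$
This proves (8).

Finally, tilt $\pi$ by the exponent in the theorem, as in Appendix A. By (8), the logarithm of the expectation is at most
$$
k\max_y\big\{\langle f,y\rangle-D(y\|\mu)\big\}+\max_z\Big\{k\langle\lambda,z\rangle-\binom k2\|z\|^2\Big\}
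=k\log\mathbb E_\mu e^f+\frac k{2(k-1)}\|\lambda\|^2,
$$
as claimed. ∎
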